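\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newcommand{\R}{{\bf R}}
\newcommand{\ve}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\prox}{prox}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{example}{Example}[section]

\title{Black-box complexity of minimizing compositions of\\ convex functions and smooth maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of $g+h\circ c$, where $g$ and $h$ are convex and $c$ is a smooth map with $m$ components, when only values and subgradients of the composition $h\circ c$ are available. Subgradient methods find an $\ve$-stationary point with $\cO(\ve^{-4})$ oracle calls. We show that the optimal dimension-free count is $\Theta(\min\{m\ve^{-2},\ve^{-4}\})$, with no logarithmic factor. The upper bound is attained by a deterministic proximal method of inscribed ellipsoids, which knows neither $h$, nor $c$, nor $m$. The lower bound holds for randomized methods. On averages of arbitrarily many scalar compositions, the same algorithm makes $\cO(\ve^{-3})$ calls, matching the rate of smoothing methods that are given the decomposition.
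\end{abstract}

\noindent\textbf{Key words.} Composite minimization, weak convexity, bundle methods, inscribed ellipsoids, oracle complexity, lower bounds

\smallskip
\noindent\textbf{AMS Subject Classification.} \textit{Primary} 90C26, 90C60; \textit{Secondary} 49J52, 65K05.

\section{Introduction}

This paper concerns the \emph{composite optimization problem}
\begin{equation}\label{eq:prob}
\min_x\ F(x):=g(x)+h(c(x)).
\end{equation}
Here $g\colon\R^d\to\R\cup\{\infty\}$ is closed and convex, $h\colon\R^m\to\R$ is convex and $L$-Lipschitz, and $c\colon\R^d\to\R^m$ has a $\beta$-Lipschitz Jacobian. Exact penalties, robust nonlinear regression, and largest-eigenvalue problems all have this form. Given an initial point $x_0\in\dom g$, set
\[
\mu:=L\beta,\qquad G:=L\sup_{x\in\dom g}\|\nabla c(x)\|_{\rm op},\qquad \Delta:=F(x_0)-\inf F .
\]

The prox-linear method \cite{CGT,LW,DP} finds an $\ve$-stationary point of \eqref{eq:prob} with $\cO(\mu\Delta/\ve^2)$ evaluations of $c$ and $\nabla c$. Drusvyatskiy and Paquette \cite{DP} showed that its step length is comparable to the norm of the gradient of the Moreau envelope of $F$. They also showed that $\widetilde\cO(\mu G\Delta/\ve^3)$ Jacobian-vector products and proximal operations suffice. These algorithms handle $h$ and $c$ separately, and \cite[Example 3.5]{DP} presents such ``grey-box'' access as an advantage over a black box.

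The Moreau envelope, however, depends on $F$ alone. We therefore ask how much of the efficiency comes from \emph{knowing} the decomposition, and how much from its mere \emph{existence}. We keep $g$ explicit, and allow only an oracle that returns the value and one subgradient of $\Phi:=h\circ c$.

Three kinds of guarantee are available in this setting. Since $\Phi$ is weakly convex, subgradient methods make on the order of $\mu G^2\Delta/\ve^4$ calls \cite{DG,DD}, and Li and Pan \cite{LP} recently showed that the rate $\ve^{-4}$ is optimal for general weakly convex functions. Solving proximal subproblems by a cutting-plane method costs on the order of $d\ve^{-2}\log(1/\ve)$ calls; see \cite{DDLPY} for estimates of this type for Goldstein stationarity. Finally, Zhang and Sra \cite{ZS} obtained smooth rates for piecewise smooth functions with unknown pieces, at a cost that grows with the number of pieces; see also \cite{LZ}. For the $\ell_1$-norm $h$ there may be $2^m$ pieces, and for the Euclidean norm no finite number need suffice. Our contributions are the following.

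\begin{enumerate}
\item {\bf (Black-box efficiency)} We give a deterministic method that finds an $\ve$-stationary point after
\begin{equation}\label{eq:intro}
\cO\left(\min\Big\{m,\frac{G^2}{\ve^2}\Big\}\cdot\Big(\frac{\mu\Delta}{\ve^2}+\log\frac{2G}{\ve}\Big)\right)
\end{equation}
oracle calls (Theorem~\ref{thm:upper}). Its only parameters are $\mu$, $G$, and $\ve$. A Jacobian consists of $m$ gradients, so the leading term is at most a constant multiple of the number of gradients in the prox-linear guarantee. The logarithm is paid once, rather than once per proximal step. Consequently the method also minimizes any Lipschitz weakly convex function on $\R^d$ with $\cO(d\ve^{-2})$ calls.

The algorithm combines the method of inscribed ellipsoids of Tarasov, Khachiyan, and Erlikh \cite{TKE} with the convexified cuts of nonconvex bundle methods \cite{HS}. We add a trace penalty on the ellipsoid, which removes the dependence on $d$, and follow one potential across all proximal steps. Regularized log-determinants play a related role in the second-order perceptron \cite{CCG}. Reuse of information across subproblems, under spectral decay, also underlies the matrix-game algorithms of \cite{KOS}.

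\item {\bf (Finite sums)} Suppose $\Phi=\frac1m\sum_{i}h_i\circ c_i$, where each $h_i\colon\R\to\R$ is convex and $L$-Lipschitz, and each gradient $\nabla c_i$ is $\beta$-Lipschitz and bounded by $\|\nabla c\|$. Without any modification, the method makes
\[
\cO\big(L^2\beta\|\nabla c\|\Delta/\ve^3\big)
\]
calls to leading order, whatever the values of $m$ and $d$. Up to a logarithmic factor, this is the number of passes through the data made by the deterministic smoothing method of \cite[Section 7]{DP}, which needs the individual gradients $\nabla c_i$ and the proximal maps of the $h_i$.

\item {\bf (Optimality)} When $m\ge7$ and $\mu\Delta\le G^2$, no randomized method improves on the leading term of \eqref{eq:intro} by more than an absolute constant (Theorem~\ref{thm:lower}). For bounded $m$, the order $\ve^{-2}$ is already forced by smooth problems \cite{CDHS}. The difficulty is to make \emph{each} of the $\mu\Delta/\ve^2$ stages cost on the order of $m$ calls, while all stages share the same $m$ components. We combine a chain of hidden directions, as in Carmon, Duchi, Hinder, and Sidford \cite{CDHS}, with the sign-guessing argument of \cite{NY,BGP}.
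\end{enumerate}

All estimates count oracle calls. An iteration of our method solves a convex log-determinant program, and we make no claim that its arithmetic cost is competitive.

Section~\ref{sec:not} fixes notation, and Section~\ref{sec:class} isolates the property of compositions that we exploit. Section~\ref{sec:method} develops the algorithm and Section~\ref{sec:total} bounds its total cost. Section~\ref{sec:lower} proves the lower bound.

\section{Notation}\label{sec:not}

We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm F}$ for the operator and Frobenius norms. For a positive definite matrix $X$, set $\|a\|_X:=\ip{a,Xa}^{1/2}$. The letter $C$ denotes an absolute constant that may change between occurrences.

A function $f$ is \emph{$\mu$-weakly convex} if $f+\frac\mu2\|\cdot\|^2$ is convex. Its subgradients $v\in\partial f(x)$ then satisfy
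\begin{equation}\label{eq:wc}
f(x')\ge f(x)+\ip{v,x'-x}-\tfrac\mu2\|x'-x\|^2\qquad\text{for all }x'.
\end{equation}
If $f$ is also proper and closed, and $0<\nu<1/\mu$, the \emph{Moreau envelope}
\[
f_\nu(y):=\min_x\big\{f(x)+\tfrac1{2\nu}\|x-y\|^2\big\}
\]
is differentiable. The minimum is attained at a unique point $\prox_{\nu f}(y)$, and
\begin{equation}\label{eq:env}
\nabla f_\nu(y)=\nu^{-1}\big(y-\prox_{\nu f}(y)\big)\in\partial f(\prox_{\nu f}(y)).
\end{equation}
We refer to \cite{RW} for subdifferential calculus.

\section{The black-box problem class}\label{sec:class}

The upper bounds apply to $F=g+\Phi$ under the following assumptions:
\begin{enumerate}
\item $g$ is proper, closed, and convex, and $\inf F>-\infty$;
\item $\Phi\colon\R^d\to\R$ is $\mu$-weakly convex, with $\mu>0$;
\item all subgradients of $\Phi$ at points of $\dom g$ have norm at most $G$.
\end{enumerate}
In particular, $\Phi$ is $G$-Lipschitz on $\dom g$. Compositions satisfy the last two assumptions by \cite[Lemma 4.2]{DP} and the chain rule $\partial\Phi(x)=\nabla c(x)^T\partial h(c(x))$.

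A method knows $g$. On a query $x\in\dom g$, the \emph{oracle} returns $\Phi(x)$ and some $v\in\partial\Phi(x)$. The goal is to output a point $y\in\dom g$ that is \emph{$\ve$-stationary}, meaning
\[
\|\nabla F_{1/(2\mu)}(y)\|\le\ve .
\]
For compositions, the norm of the prox-gradient $\mathcal G_{1/\mu}(y)$ lies between $\frac14$ and $3$ times the left-hand side \cite[Theorem 4.5]{DP}. Our results thus hold for that measure as well.

The structure enters only through the following property.

\begin{defn}[Narrowness]
The function $\Phi$ is \emph{$(r,\sigma)$-narrow} if for each $x\in\dom g$ there is a subspace $S_x\subseteq\R^d$ of dimension at most $r$ such that
\[
\dist(v;S_x)\le\sigma+\mu\|x'-x\|\qquad\text{for all }x'\in\dom g,\ v\in\partial\Phi(x').
\]
\end{defn}

The algorithm will never be told $r$, $\sigma$, or the subspaces.

\begin{example}[Weakly convex functions]\label{ex:wc}
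Every $\Phi$ as above is both $(0,G)$-narrow and $(d,0)$-narrow.
\end{example}

\begin{example}[Compositions]\label{ex:comp}
A subgradient of $h\circ c$ at $x'$ has the form $\nabla c(x')^Tw$ with $\|w\|\le L$, and so lies within $\mu\|x'-x\|$ of $\nabla c(x)^Tw$. Taking $S_x$ to be the row space of $\nabla c(x)$ shows that $\Phi$ is $(m,0)$-narrow.
\end{example}

\begin{example}[Frobenius bounds and finite sums]\label{ex:sum}
Suppose $L\|\nabla c(x)\|_{\rm F}\le G$ on $\dom g$. Let $S_x$ be spanned by the $r$ leading right singular vectors of $\nabla c(x)$. The remaining singular values are at most $\|\nabla c(x)\|_{\rm F}/\sqrt{r+1}$. Hence $\Phi$ is $(r,G/\sqrt{r+1})$-narrow for every $r\ge0$.

The finite sums of the introduction are a special case. The outer function $\frac1m\sum_ih_i$ is $L/\sqrt m$-Lipschitz, while the Jacobian of $(c_1,\dots,c_m)$ is $\beta\sqrt m$-Lipschitz and has Frobenius norm at most $\sqrt m\|\nabla c\|$; compare \cite[Lemma 7.1]{DP}. We may thus take $\mu=L\beta$ and $G=L\|\nabla c\|$.
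\end{example}

\section{A proximal method of inscribed ellipsoids}\label{sec:method}

Dividing $F$, $G$, $\sigma$, and $\ve$ by $\mu$, we assume in this section that $\mu=1$. We write
\[
M(y):=F_{1/3}(y),\qquad \hat y:=\prox_{F/3}(y).
\]

\subsection{The subproblem and the algorithm}

Suppose the oracle has returned subgradients $v_i$ at finitely many points $x_i$, including $x_0$. By \eqref{eq:wc},
\begin{equation}\label{eq:minor}
q_i(x):=\Phi(x_i)+\ip{v_i,x-x_i}-\|x-x_i\|^2\ \le\ \Phi(x)-\tfrac12\|x-x_i\|^2 .
\end{equation}
The spare quadratic on the right will make distant points $x_i$ harmless. For $z=(x,u)\in\R^d\times\R$, define the \emph{cuts}
\[
s_i(z):=u-\|x\|^2-q_i(x).
\]
Each $s_i$ is affine, with gradient $-a_i$, where $a_i:=(v_i+2x_i,-1)$. The polyhedron $\{s_i\ge0\text{ for all }i\}$ contains the epigraph of $\Phi+\|\cdot\|^2$. It contains the ellipsoid $\{z+X^{1/2}w:\|w\|\le1\}$ exactly when $s_i(z)\ge\|a_i\|_X$ for all $i$.

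Let $J:={\rm diag}(I_d,0)$. Given a \emph{center} $y\in\dom g$ and a \emph{temperature} $\tau>0$, set
\begin{align*}
\psi_y(z)&:=g(x)+u-\|x\|^2+\tfrac32\|x-y\|^2,\\
R_\tau(X)&:=\tfrac12\big(\tr(JX)-d\tau\big)-\tfrac\tau2\log\big(\tau^{-(d+2)}\det X\big).
\end{align*}
The subproblem asks for a low-lying ellipsoid of large volume:
\begin{equation}\label{eq:sub}
V:=\min_{z,\ X\succ0}\ \big\{\psi_y(z)+R_\tau(X)\ :\ s_i(z)\ge\|a_i\|_X\text{ for all }i\big\}.
\end{equation}
This is a convex program in the variables $(z,X^{1/2})$.

To see that the minimum is attained, apply Hadamard's inequality in the basis formed by $a_0$ and the first $d$ coordinate vectors. It gives $\det X\le\|a_0\|_X^2\prod_{j\le d}X_{jj}$. Every feasible pair therefore satisfies
\begin{equation}\label{eq:had}
s_0(z)+R_\tau(X)\ge\frac12\sum_{j\le d}\Big(X_{jj}-\tau-\tau\log\frac{X_{jj}}\tau\Big)+s_0(z)-\tau\log\frac{s_0(z)}\tau\ge0 .
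\end{equation}
The rest of the objective, $\psi_y-s_0$, is a closed strongly convex function of $x$ alone. On a sublevel set, $z$ and $X$ are thus bounded, and $\det X$ is bounded away from zero. Hence the sublevel sets are compact.

\begin{center}
\fbox{\begin{minipage}{0.94\textwidth}
\textbf{Algorithm 1:} Proximal method of inscribed ellipsoids ($\mu=1$)

\smallskip
\textbf{Initialize:} Query the oracle at $x_0$. Set $y:=x_0$ and $\tau:=G^2$.

\smallskip
\textbf{Repeat:} Find a solution $z=(x,u)$, $X$ of \eqref{eq:sub}, and set $\gamma:=(d+1)\tau-\tr(JX)$. Query the oracle at $x$ and add the resulting cut. Then perform the first step that applies.
\begin{enumerate}
\item (Null step) If $u<\Phi(x)+\|x\|^2$, keep $y$ and $\tau$.
\item (Serious step) If $\|x-y\|^2\ge2\gamma$, set $y:=x$.
\item (Cooling step) If $100\gamma>\ve^2$, set $\tau:=\tau/2$.
\item Stop and output $y$.
\end{enumerate}
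\end{minipage}}
\end{center}

For the rest of the section, fix a solution $(z,X)$ of \eqref{eq:sub}, with $z=(x,u)$.

\begin{lemma}[Optimality conditions]\label{lem:kkt}
There are weights $p_i\ge0$ summing to one, with $s_i(z)=\|a_i\|_X$ whenever $p_i>0$, such that:
\begin{enumerate}
\item[(a)] $x$ minimizes the $1$-strongly convex function $Q:=g+\sum_ip_iq_i+\frac32\|\cdot-y\|^2$;
\item[(b)] $X$ minimizes $X'\mapsto\sum_ip_i\|a_i\|_{X'}+R_\tau(X')$, with minimal value $V-Q(x)$.
\end{enumerate}
Moreover, set
\[
b_i:=\frac{X^{1/2}a_i}{\|a_i\|_X},\qquad \omega_i:=p_is_i(z),\qquad W:=\sum_i\omega_ib_ib_i^T,\qquad U:=X^{1/2}JX^{1/2}.
\]
Then
\begin{equation}\label{eq:john}
W+U=\tau I\qquad\text{and}\qquad\gamma=\tr W=\sum_i\omega_i=\psi_y(z)-Q(x)\ \ge\ \tau .
\end{equation}
\end{lemma}

\begin{proof}
Increasing $u$ shows that Slater's condition holds, so Lagrange multipliers $p_i\ge0$ exist. The Lagrangian is bounded below in $u$, which forces $\sum_ip_i=1$. It then splits into the two functions in (a) and (b). Differentiating the second one gives
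\[
\tau X^{-1}=J+\sum_i\frac{p_i}{\|a_i\|_X}\,a_ia_i^T,
\]
which is $W+U=\tau I$. The expressions for $\gamma$ follow by taking traces and from the identity $\psi_y=Q+\sum_ip_is_i$. Finally, $U$ is singular, so $\tau$ is an eigenvalue of $W\succeq0$.
\end{proof}

In sums weighted by $p_i$ or $\omega_i$, we omit the indices with $p_i=0$.

\subsection{Accuracy of the non-null steps}

The next lemma shows that every step other than a null step solves the true proximal subproblem to an accuracy that is independent of $d$.

\begin{lemma}[Accuracy certificate]\label{lem:cert}
Suppose $u\ge\Phi(x)+\|x\|^2$. Then
\begin{equation}\label{eq:cert}
Q(x)\le M(y),\qquad M(y)+\|x-\hat y\|^2\le F(x)+\tfrac32\|x-y\|^2\le Q(x)+\gamma .
\end{equation}
If $\Phi$ is $(r,\sigma)$-narrow, then also
\begin{equation}\label{eq:gap}
\gamma\le2(r+10)\tau+2\sigma\sqrt\tau .
\end{equation}
\end{lemma}

\begin{proof}
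The function $F+\frac32\|\cdot-y\|^2$ majorizes $Q$ and is $2$-strongly convex. Its value at $x$ is at most $\psi_y(z)=Q(x)+\gamma$. This gives \eqref{eq:cert}.

The hypothesis and \eqref{eq:minor} imply $s_i(z)\ge\frac12\|x-x_i\|^2$. Let $P$ be the orthogonal projection onto $S_x$, and decompose
\[
a_i=(Pv_i+2x,-1)+(e_i,0),\qquad e_i:=(I-P)v_i+2(x_i-x).
\]
The first summands lie in a common subspace $T$ of dimension at most $r+1$, while
\[
\|e_i\|\le\sigma+3\|x_i-x\|\le\sigma+3\sqrt{2s_i(z)}.
\]
Since $\|X^{1/2}J\|^2_{\rm op}=\|U\|_{\rm op}\le\tau$, we have $\|(e_i,0)\|_X\le\sqrt\tau\|e_i\|$. Let $\Pi$ be the orthogonal projection onto $X^{1/2}T$. As $b_i$ is a unit vector,
\[
\omega_i\|(I-\Pi)b_i\|^2\le\omega_i\|(I-\Pi)b_i\|\le p_i\sqrt\tau\,\|e_i\|.
\]
Using $W\preceq\tau I$ and Jensen's inequality, we obtain
\[
\gamma=\tr(\Pi W)+\sum_i\omega_i\|(I-\Pi)b_i\|^2\le(r+1)\tau+\sigma\sqrt\tau+3\sqrt{2\tau\gamma}.
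\]
The bound $3\sqrt{2\tau\gamma}\le9\tau+\gamma/2$ now yields \eqref{eq:gap}.
\end{proof}

\subsection{Evolution of the optimal value}

In the classical method \cite{TKE}, a cut through the center of the largest inscribed ellipsoid reduces the maximal volume by a constant factor. The following is the counterpart for \eqref{eq:sub}.

\begin{lemma}[Stability of the ellipsoid]\label{lem:stab}
Let $(z',X')$ be feasible for \eqref{eq:sub}, with $z'=(x',u')$ and objective value $V+\delta$. Then $\delta\ge\frac12\|x'-x\|^2$. If $\delta\le\tau/100$, then $z$ lies in the ellipsoid defined by $(z',X')$.
\end{lemma}

\begin{proof}
Write $X'=X^{1/2}D^2X^{1/2}$ with $D\succ0$, and set $w:=X^{-1/2}(z'-z)$. For $p_i>0$ we have $s_i(z')=s_i(z)(1-\ip{b_i,w})$ and $\|a_i\|_{X'}=s_i(z)\|Db_i\|$. Feasibility therefore implies
\[
\eta_i:=1-\ip{b_i,w}-\ip{b_i,Db_i}\ge0 .
\]
The identity $\psi_y=Q+\sum_ip_is_i$ and Lemma~\ref{lem:kkt}(a) give
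\[
\psi_y(z')-\psi_y(z)\ge\tfrac12\|x'-x\|^2+\sum_i\omega_i\eta_i+\tr\big((D-I)W\big).
\]
Since $\frac12(D^2-I)\succeq D-I$, we also have
\[
R_\tau(X')-R_\tau(X)\ge\tr\big((D-I)U\big)-\tau\log\det D.
\]
Let $\lambda_j$ be the eigenvalues of $D$. Adding the two inequalities and using \eqref{eq:john} yields
\begin{equation}\label{eq:three}
\delta\ge\tfrac12\|x'-x\|^2+\sum_i\omega_i\eta_i+\tau\sum_j(\lambda_j-1-\log\lambda_j).
\end{equation}
Every term is nonnegative, and the first claim follows.

Suppose $\delta\le\tau/100$. Then \eqref{eq:three} forces $\lambda_j\le\frac32$. On $(0,\frac32]$ we have $\lambda-1-\log\lambda\ge\frac13(\lambda-1)^2$, and so $\|D-I\|_{\rm F}\le\frac15$. From $|\ip{b_i,w}|\le\eta_i+\|(D-I)b_i\|$ and the Cauchy--Schwarz inequality,
\begin{align*}
\ip{w,Ww}=\sum_i\omega_i\ip{b_i,w}^2
&\le\|w\|\sum_i\omega_i\eta_i+\ip{w,Ww}^{1/2}\Big(\tr\big((D-I)^2W\big)\Big)^{1/2}\\
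&\le\big(\tfrac1{100}+\tfrac15\big)\tau\|w\|.
\end{align*}
Moreover $\ip{w,Uw}=\|x'-x\|^2\le\tau/50$. Adding, we get $\|w\|^2\le0.02+0.21\|w\|$, whence $\|w\|\le\frac12$. Therefore
\[
\|(X')^{-1/2}(z-z')\|=\|D^{-1}w\|\le\tfrac54\cdot\tfrac12<1.\qedhere
\]
\end{proof}

We track the algorithm through the potential
\[
\mathcal P:=\frac{V-M(y)}{\tau},
\]
which depends on the center, the temperature, and the cuts.

\begin{lemma}[Effect of one step]\label{lem:step}
Let $\mathcal P^+$ be the potential after an iteration of Algorithm 1.
\begin{enumerate}
\item[(a)] After a null step, $\mathcal P^+\ge\mathcal P+\frac1{100}$.
\item[(b)] After a serious step, $M(y)-M(x)\ge2\tau$ and $\mathcal P^+\ge\mathcal P-5\big(M(y)-M(x)\big)/\tau$.
\item[(c)] After a cooling step, $\mathcal P^+\ge\mathcal P-2\gamma/\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $(z',X')$ solve the next subproblem, with value $V^+$. This pair is feasible for the current subproblem, so Lemma~\ref{lem:stab} applies to it.

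(a) The new cut takes the value $u-\|x\|^2-\Phi(x)<0$ at $z$. Thus $z$ lies outside the new ellipsoid, and $V^+>V+\tau/100$.

(b) By \eqref{eq:cert} and $\|x-y\|^2\ge2\gamma\ge2\tau$,
\[
M(x)\le F(x)\le M(y)+\gamma-\tfrac32\|x-y\|^2\le M(y)-\|x-y\|^2\le M(y)-2\tau .
\]
Expanding the squares gives $\psi_x(z')=\psi_y(z')-3\ip{x'-x,x-y}-\frac32\|x-y\|^2$. Hence
\[
V^+\ge V+\tfrac12\|x'-x\|^2-3\ip{x'-x,x-y}-\tfrac32\|x-y\|^2\ge V-6\|x-y\|^2 .
\]
The claim follows because $\|x-y\|^2\le M(y)-M(x)$.

(c) Direct computation shows $R_{\tau/2}(X')=\frac12R_\tau(2X')-\frac\tau4\log2$. Also,
\[
\psi_y(z')\ge Q(x)+\sum_ip_i\|a_i\|_{X'}\ge Q(x)+\tfrac12\sum_ip_i\|a_i\|_{2X'} .
\]
Lemma~\ref{lem:kkt}(b) now gives $V^+\ge\frac12(V+Q(x))-\frac\tau4\log2$. Therefore
\[
\mathcal P^+\ge\mathcal P-\frac{M(y)-Q(x)}\tau-\frac{\log2}2 .
\]
It remains to use $M(y)-Q(x)\le\gamma$ and $\gamma\ge\tau$.
\end{proof}

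\begin{lemma}[Range of the potential]\label{lem:range}
Initially, $\mathcal P\ge-2-\Delta/G^2$. If $\Phi$ is $(r,\sigma)$-narrow, then at all times
\[
\mathcal P\le7+\frac\sigma{\sqrt\tau}+\frac r2\log\frac{G^2}\tau .
\]
\end{lemma}

\begin{proof}
For $x'\in\dom g$, Lipschitz continuity of $\Phi$ gives
\[
g(x')+q_0(x')+\tfrac32\|x'-x_0\|^2\ge F(x')-2G\|x'-x_0\|+\tfrac12\|x'-x_0\|^2\ge\inf F-2G^2 .
\]
Together with \eqref{eq:had} and $M(x_0)\le F(x_0)$, this proves the first claim.

For the second, we exhibit a feasible pair. Let $P$ be the orthogonal projection onto $S_{\hat y}$. Define $X'$ through its quadratic form
\[
\|(w,\theta)\|_{X'}^2:=\frac{\tau^2}{G^2}\|P(w+2\theta\hat y)\|^2+\tau\|(I-P)(w+2\theta\hat y)\|^2+\tau^2\theta^2 .
\]
The shear $(w,\theta)\mapsto(w+2\theta\hat y,\theta)$ has determinant one, and $\tau\le G^2$. Hence $\det X'\ge\tau^{d+2}(\tau/G^2)^r$ and $\tr(JX')\le d\tau$. It follows that $R_\tau(X')\le\frac{r\tau}2\log(G^2/\tau)$. Moreover,
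\begin{align*}
\|a_i\|_{X'}&\le\frac\tau G\|v_i\|+\sqrt\tau\,\dist(v_i;S_{\hat y})+2\sqrt\tau\|x_i-\hat y\|+\tau\\
&\le2\tau+\sigma\sqrt\tau+3\sqrt\tau\|x_i-\hat y\|\ \le\ 7\tau+\sigma\sqrt\tau+\tfrac12\|x_i-\hat y\|^2 .
\end{align*}
Set $z':=(\hat y,\ \Phi(\hat y)+\|\hat y\|^2+7\tau+\sigma\sqrt\tau)$. By \eqref{eq:minor}, the pair $(z',X')$ is feasible, and $\psi_y(z')=M(y)+7\tau+\sigma\sqrt\tau$.
\end{proof}

\section{Overall complexity}\label{sec:total}

We can now count the three types of steps.

\begin{theorem}[Efficiency of Algorithm 1]\label{thm:upper}
Let $0<\ve\le G$, and suppose $\Phi$ is $(r,\sigma)$-narrow. Then Algorithm 1, applied to the normalized problem, outputs an $\ve$-stationary point after at most
\[
C\Big(r+1+\frac{\sigma^2}{\ve^2}\Big)\Big(\frac{\mu\Delta}{\ve^2}+\log\frac{2G}\ve\Big)
\]
oracle calls.
\end{theorem}

\begin{proof}
The bound is unchanged by the normalization, so assume $\mu=1$.

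We first verify that the output is $\ve$-stationary. At termination we have $\|x-y\|^2<2\gamma$, and \eqref{eq:cert} gives $\|x-\hat y\|^2\le\gamma$. The $1$-strongly convex function $F+\|\cdot-y\|^2$ has the subgradient $y-\hat y$ at $\hat y$. Its minimizer $\prox_{F/2}(y)$ therefore lies within $\|y-\hat y\|$ of $\hat y$. By \eqref{eq:env},
\[
\|\nabla F_{1/2}(y)\|\le4\|y-\hat y\|\le4(1+\sqrt2)\sqrt\gamma\le10\sqrt\gamma\le\ve .
\]

Set $n:=r+1+\sigma^2/\ve^2$ and $\ell:=\log(2G/\ve)$. Replacing $(r,\sigma)$ by $(0,G)$ if necessary, we may assume $n\le2G^2/\ve^2$. Consider any finite initial segment of the run. By \eqref{eq:gap}, a cooling step can occur only when
\[
2(r+10)\tau+2\sigma\sqrt\tau>\ve^2/100 .
\]
Since the initial temperature is at least $\ve^2$, every temperature satisfies
\begin{equation}\label{eq:temp}
1/\tau\le Cn/\ve^2,\qquad\text{and hence}\qquad\sigma/\sqrt\tau\le Cn,\qquad\log(G^2/\tau)\le C\ell .
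\end{equation}
There are thus at most $C\ell$ cooling steps. By \eqref{eq:gap} and Lemma~\ref{lem:step}(c), each lowers $\mathcal P$ by at most $Cn$.

The value $M(y)$ starts at most $F(x_0)$ and never falls below $\inf F$. By Lemma~\ref{lem:step}(b) and \eqref{eq:temp}, there are at most $Cn\Delta/\ve^2$ serious steps, and together they lower $\mathcal P$ by at most $Cn\Delta/\ve^2$.

Finally, Lemma~\ref{lem:range} shows that $\mathcal P$ starts at least $-2-\Delta/\ve^2$ and never exceeds $Cn\ell$. Each null step raises it by at least $\frac1{100}$, so there are at most $Cn(\Delta/\ve^2+\ell)$ null steps. Each iteration makes one oracle call, and the result follows.
\end{proof}

\subsubsection*{Total cost for compositions}
Examples~\ref{ex:wc} and \ref{ex:comp} supply the pairs $(m,0)$, $(d,0)$, and $(0,G)$. The number of calls is therefore
\begin{equation}\label{eq:box1}
\boxed{\cO\left(\min\Big\{m,\ d,\ \frac{G^2}{\ve^2}\Big\}\cdot\Big(\frac{\mu\Delta}{\ve^2}+\log\frac{2G}\ve\Big)\right).}
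\end{equation}
With $m$ omitted, this holds for every $\Phi$ satisfying the assumptions of Section~\ref{sec:class}.

\subsubsection*{Total cost for finite sums}
In Example~\ref{ex:sum}, take $r+1=\lceil G/\ve\rceil$. Then $r+1+\sigma^2/\ve^2\le3G/\ve$. Thus, under the Frobenius bound $L\|\nabla c(x)\|_{\rm F}\le G$, the number of calls is
\begin{equation}\label{eq:box2}
\boxed{\cO\left(\min\Big\{m,\ \frac{G}{\ve}\Big\}\cdot\Big(\frac{\mu\Delta}{\ve^2}+\log\frac{2G}\ve\Big)\right).}
\end{equation}
For finite sums, the leading term is at most a constant multiple of $L^2\beta\|\nabla c\|\Delta/\ve^3$.

\section{A matching lower bound}\label{sec:lower}

We now show that the leading terms of \eqref{eq:intro} and \eqref{eq:box2} cannot be improved. In this section $\mu$, $G$, and $\Delta$ are prescribed positive numbers.

\begin{theorem}[Lower bound]\label{thm:lower}
There is an absolute constant $\kappa>0$ with the following property. Suppose $m\ge7$, $\mu\Delta\le G^2$, and $0<\ve^2\le\kappa\mu\Delta$. Then there is a distribution over problems \eqref{eq:prob} and their oracles, with common $d$, $g$, and $x_0$, such that every problem satisfies
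\[
L\beta\le\mu,\qquad L\sup_{\dom g}\|\nabla c\|_{\rm op}\le G,\qquad F(x_0)-\inf F\le\Delta,
\]
and every randomized method making at most
\[
\kappa\,\min\Big\{m,\frac{G^2}{\ve^2}\Big\}\,\frac{\mu\Delta}{\ve^2}
\]
calls outputs an $\ve$-stationary point with probability at most $\frac14$. The same holds with $\|\cdot\|_{\rm op}$ replaced by $\|\cdot\|_{\rm F}$ and $G^2/\ve^2$ replaced by $G/\ve$.
\end{theorem}

The upper and lower bounds agree up to an absolute constant once $\mu\Delta/\ve^2\ge\log(2G/\ve)$. The hard functions $h$ below are not separable. The theorem therefore settles the Frobenius class, but leaves open whether $\ve^{-3}$ is optimal for its subclass of finite sums.

\subsection{The hard instances}

Fix integers $K,n,d_0\ge1$. The variables are a \emph{clock} $t\in\R$, blocks $x^1,\dots,x^K\in\R^{d_0}$, and a \emph{key} $y\in\R^n$. Let $g$ be the indicator function of the set
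\[
t\in\mathcal I:=[\tfrac12,K+\tfrac12],\qquad\|x^k\|\le1\quad(k=1,\dots,K).
\]
The initial point has $t=\frac12$ and all other variables zero. An instance is specified by unit vectors $u_1,\dots,u_K\in\R^{d_0}$ and sign vectors $\zeta_1,\dots,\zeta_K\in\{\pm1\}^n$, all independent and uniformly distributed.

Fix once and for all three $C^\infty$ functions on $\R$:
\begin{itemize}
\item $\Psi$, equal to $0$ on $(-\infty,\frac14]$ and to $1$ on $[\frac12,\infty)$, with $\Psi'>0$ in between;
\item $B$, with values in $[0,1]$, equal to $1$ on $[-\frac18,\frac18]$ and to $0$ outside $(-\frac14,\frac14)$;
\item $\chi$, compactly supported, with $\chi(\xi)=1+\xi$ on $[-1,1]$.
\end{itemize}
Put $H(t):=\Psi(t+\frac38)$ and $S(t):=\int_{t-1}^tH$. Thus $S$ increases from $0$ to $1$, and $S'(t)=H(t)-H(t-1)$ equals $1$ on $[\frac18,\frac78]$ and vanishes outside $(-\frac18,\frac98)$. Write
\[
\xi_0:=1,\qquad\xi_k:=\ip{u_k,x^k}\quad(k\ge1),\qquad\theta_k:=\Psi(\xi_k).
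\]
With $\alpha:=(16\max|B'|)^{-1}\le\frac1{16}$, define
\begin{align*}
f_1&:=t-2\sum_{k=0}^K\theta_kS(t-k),\\
f_2&:=1-\alpha\sum_{k=1}^KB(t-k)\big(\theta_{k-1}\chi(\xi_k)+\theta_k\chi(\xi_{k-1})\big),\\
\Lambda&:=\|\sqrt n\,y-\varphi(t)\|_\infty,\qquad\text{where }\ \varphi(t):=2\sum_{k=1}^KB\Big(\frac{t-k}2\Big)\zeta_k .
\end{align*}
The objective is
\[
F:=g+f_1+\max\{f_2,\Lambda\}.
\]
On $\dom g$ we have $\frac34\le f_2\le1$ and $|\partial_tf_2|\le\frac14$, and the initial gap is at most $5K$.

Informally, the term $f_2$ discloses $u_k$ to a method that knows $u_{k-1}$ and sets the clock near $k$. The term $\Lambda$ conceals $f_2$ there until the key has all $n$ signs of $\zeta_k$.

The obvious decomposition, with $\sqrt n\,y-\varphi(t)$ as part of $c$, has $\beta$ of order $\sqrt n$. We avoid this loss by storing the signs in $h$.

\begin{lemma}[Composite representation]\label{lem:rep}
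We can write $F=g+h\circ c$, where $c$ has $n+6$ components, $L\beta\le C_0$, and on $\dom g$
\[
L\|\nabla c\|_{\rm op}\le C_0(\sqrt K+\sqrt n),\qquad L\|\nabla c\|_{\rm F}\le C_0(\sqrt K+n).
\]
Here $C_0\ge1$ is an absolute constant. At any point of $\dom g$, if $f$ is a largest one among the smooth functions $f_2$ and $\pm(\sqrt n\,y_i-\varphi_i(t))$, then $\nabla(f_1+f)\in\partial(h\circ c)$.
\end{lemma}

\begin{proof}
Set $p:=\sqrt K$ and
\[
q(t):=p^2\big(1-\cos\tfrac tp\big)+\tfrac{t^2}p,\qquad\Gamma(t):=\big(p^2\cos\tfrac tp,\ p^2\sin\tfrac tp,\ pt,\ \tfrac{t^2}p\big).
\]
Treating $|t|\le p$ and $|t|\ge p$ separately gives $q(t)\ge\frac13\min\{t^2,|t|\}$.

Let $\phi$ be one of the functions $\pm\varphi_i$. Its first two derivatives are bounded by an absolute constant $C_1$. Hence $|\phi(t)-\phi(s)-\phi'(s)(t-s)|\le6C_1q(t-s)$, and so
\begin{equation}\label{eq:maxrep}
\phi(t)=\max_{s\in\mathcal I}\big\{\phi(s)+\phi'(s)(t-s)-6C_1q(t-s)\big\}\qquad\text{for }t\in\mathcal I .
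\end{equation}
Observe that
\[
q(t-s)=p^2+\tfrac{s^2}p+\big\langle\big(-\cos\tfrac sp,\ -\sin\tfrac sp,\ -\tfrac{2s}{K},\ 1\big),\ \Gamma(t)\big\rangle .
\]
Each expression in braces in \eqref{eq:maxrep} is thus an affine function of $\Gamma(t)$, with gradient of norm at most $C$. Let $h_\phi\colon\R^4\to\R$ be the maximum of these affine functions. Define
\begin{align*}
c&:=(f_1,\ f_2,\ \Gamma(t),\ \sqrt n\,y),\\
h(w_1,w_2,w_3,w_4)&:=w_1+\max\Big\{w_2,\ \max_{i,\pm}\big(\pm(w_4)_i+h_{\mp\varphi_i}(w_3)\big)\Big\}.
\end{align*}
Then $h$ is convex and $C$-Lipschitz, and $g+h\circ c=F$. The choice $s=t$ is active in \eqref{eq:maxrep} and $q'(0)=0$, which proves the claim about subgradients.

It remains to bound the derivatives of $c$. In the variables $(t,\xi_1,\dots,\xi_K)$, the Hessian of $f_1$ has bounded entries and at most four nonzero off-diagonal entries. At any given $t$, only one summand of $f_2$ contributes. Also $\|\Gamma''\|\le C$. Hence $\beta\le C$. On $\dom g$, the first six rows of $\nabla c$ have norm at most $C\sqrt K$, and the remaining rows form the block $\sqrt n\,I_n$. The estimates follow.
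\end{proof}

\begin{lemma}[No early stationary points]\label{lem:nostat}
There is an absolute constant $\ve_0\in(0,\frac14]$ such that $\dist(0;\partial F)>\ve_0$ at every point of $\dom g$ with $\xi_K\le\frac14$.
\end{lemma}

\begin{proof}
We first treat the smooth function $f:=f_1+f_2$. Suppose that at such a point $\dist(0;\nabla f+\partial g)\le\delta$, where $\delta<\frac14$ is a sufficiently small absolute constant. For $k\ge1$, set $A_k:=-\partial f/\partial\xi_k$. All contributions to $A_k$ are nonnegative, so
\[
A_k\ge2\Psi'(\xi_k)S(t-k),\qquad A_k\ge\alpha B(t-k)\theta_{k-1},\qquad A_{k-1}\ge\alpha B(t-k)\theta_k\quad(k\ge2).
\]
If $\theta_k<1$, then $\xi_k<\frac12$. Testing with the feasible direction $u_k-x^k$ then gives $A_k\le4\delta$. There are two cases.

If $t\in[k+\frac18,k+\frac78]$ for some $k\in\{0,\dots,K\}$, then $\partial_tf_1=1-2\theta_k$ and $S(t-k)\ge S(\frac18)>0$. The derivative $\Psi'$ is bounded away from zero where $\Psi\in[\frac14,\frac34]$. For small $\delta$, we conclude that $\theta_k\notin[\frac14,\frac34]$. This also holds for $k=0$, since $\theta_0=1$.

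Otherwise $|t-k|\le\frac18$ for some $k\in\{1,\dots,K\}$. Then $B(t-k)=1$, and $\partial_tf_1=1-2\bar\theta$ for a convex combination $\bar\theta$ of $\theta_{k-1}$ and $\theta_k$. If either of these is less than one, the other is at most $4\delta/\alpha\le\frac14$. So both equal one, or both are at most $\frac14$.

In both cases $|\partial_tf_1|\ge\frac12$. Thus $\partial_tf$ has the sign of $\partial_tf_1$ and magnitude at least $\frac14$. It is negative at $t=\frac12$ because $\theta_0=1$, and positive at $t=K+\frac12$ because $\theta_K=0$. Moving the clock is therefore a feasible descent direction with slope at most $-\frac14$, a contradiction. We have shown that $\dist(0;\nabla f+\partial g)>\delta$.

Now take any $v\in\partial F$ at the same point. It has the form
\[
v=\nabla f_1+(1-\lambda)\nabla f_2+\lambda v'+v'',\qquad\lambda\in[0,1],\quad v'\in\partial\Lambda,\quad v''\in\partial g,
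\]
where $\lambda=0$ unless $\Lambda\ge f_2>0$. When $\Lambda>0$, the $y$-component of $v'$ has $\ell_1$-norm $\sqrt n$, and hence Euclidean norm at least one. No other term has a $y$-component, so $\lambda\le\|v\|$. Both $\nabla f_2$ and the $t$-component of $v'$ are bounded by $C$. Therefore $\delta<\dist(0;\nabla f+\partial g)\le C\|v\|$, and the lemma follows.
\end{proof}

\subsection{The oracle and the number of calls}

We specify the oracle as follows. At a query, at most one index $k$ has $b:=2B(\frac{t-k}2)>0$. If there is such an index, order the coordinates $i$ by decreasing $|y_i|$, breaking ties by index. \emph{Examine} the signs $\zeta_{k,i}$ in this order, stopping at the first \emph{mismatch} $\zeta_{k,i}\ne{\rm sign}(y_i)$, where ${\rm sign}(0):=1$.

A mismatched coordinate contributes $\sqrt n|y_i|+b$ to the maximum defining $\Lambda$, and no later coordinate can contribute more. Hence the maximum is attained at an examined coordinate, and we select the first such coordinate. If there is no index $k$ as above, then $\varphi(t)=\varphi'(t)=0$. In that case nothing is examined, and we select the first maximizing coordinate.

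Along with the function value, the oracle returns $\nabla(f_1+f_2)$ if $f_2\ge\Lambda$. Otherwise it returns the gradient of $f_1+|\sqrt n\,y_i-\varphi_i(t)|$ for the selected $i$. By Lemma~\ref{lem:rep}, this is a valid oracle.

\begin{lemma}[Slow progress]\label{lem:slow}
Let $d_0:=\lceil128\log(16nK^2)\rceil$. The output of any randomized method making at most $N\le nK/16$ calls satisfies $\xi_K\le\frac18$ with probability at least $\frac34$.
\end{lemma}

\begin{proof}
We run the method against a surrogate oracle. Before each query, let $j\ge0$ be the largest index such that all entries of $\zeta_1,\dots,\zeta_j$ have been examined. The surrogate answers as above, but with the functions $\theta_k$ replaced by zero for all $k>j$.

After this replacement, $f_1$ involves only $u_1,\dots,u_j$. The same is true of the value and gradient of $f_2$, unless $|t-(j+1)|<\frac14$, in which case $u_{j+1}$ also appears. But then $b=2$, and there are two possibilities. If a mismatch occurs, then $\Lambda\ge2>f_2$ and the answer does not involve $f_2$. If none occurs, then all of $\zeta_{j+1}$ has been examined and $j$ increases. In all cases, the answer depends only on the query, the examined signs, and $u_1,\dots,u_j$ for the updated value of $j$.

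This has two consequences. First, given the past, the unexamined signs remain independent and uniform. Each newly examined sign is a mismatch with probability $\frac12$, so a call examines at most two new signs in expectation. By Markov's inequality, $j$ reaches $K$ with probability at most $2N/(nK)\le\frac18$.

Second, regard the output as a final query, and fix a query number and an index $k$. The event that $j<k$ before this query is determined by the random seed, the signs, and $u_1,\dots,u_{k-1}$. On that event, so is the query point. For a uniform unit vector $u\in\R^{d_0}$ and a fixed $x$ with $\|x\|\le1$, the probability that $\ip{u,x}>\frac18$ is at most $e^{-d_0/128}$ \cite[Lemma 2.2]{Ball}. Hence, except with probability $(N+1)Ke^{-d_0/128}\le\frac18$, every query satisfies $\xi_k\le\frac18$ for all $k>j$.

When this holds, the replaced functions $\theta_k$ vanish near each query point, so the surrogate run coincides with the true run. If in addition $j<K$ at the end, the output has $\xi_K\le\frac18$. Both conditions hold together with probability at least $\frac34$.
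\end{proof}

It remains to scale the instances.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose a point with $\xi_K\le\frac18$ satisfied $\|\nabla F_{1/(2C_0)}\|\le\ve_0$. By \eqref{eq:env}, its proximal point would have $\xi_K\le\frac14$ and $\dist(0;\partial F)\le\ve_0$, contradicting Lemma~\ref{lem:nostat}. By Lemma~\ref{lem:slow}, a method making at most $nK/16$ calls therefore achieves $\|\nabla F_{1/(2C_0)}\|\le\ve_0$ with probability at most $\frac14$.

Define $\widetilde F:=\lambda F(\cdot/\rho)$, where $\lambda/\rho=\ve/\ve_0$ and $\lambda/\rho^2=\mu/C_0$. Then
\[
\nabla\widetilde F_{1/(2\mu)}=\frac{\ve}{\ve_0}\,\nabla F_{1/(2C_0)}(\cdot/\rho),
\]
so the same conclusion holds for $\ve$-stationarity of $\widetilde F$. By Lemma~\ref{lem:rep}, the scaled problem has $L\beta\le\mu$, initial gap at most $CK\ve^2/\mu$, and
\[
L\|\nabla c\|_{\rm op}\le C\ve(\sqrt K+\sqrt n),\qquad L\|\nabla c\|_{\rm F}\le C\ve(\sqrt K+n).
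\]
For a small absolute constant $\kappa_1$, choose
\[
K:=\lfloor\kappa_1\mu\Delta/\ve^2\rfloor,\qquad n:=\min\{m-6,\lfloor\kappa_1G^2/\ve^2\rfloor\}.
\]
In the Frobenius case, use $G/\ve$ in place of $G^2/\ve^2$. Pad $c$ with zero components if $n+6<m$. Since $\mu\Delta\le G^2$, all the required bounds on the problem hold. Finally, $m-6\ge m/7$. For sufficiently small $\kappa$ we thus have $K,n\ge1$, and $nK/16$ is at least the number of calls in the theorem.
\end{proof}

\end{document}
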